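# Non-Monotone Up-Concave and Robust Submodular Maximization over Down-Closed Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing a nonnegative up-concave function, which need not be monotone or differentiable, over a down-closed convex subset of the unit cube, given values and bounded up-super-gradients. We characterize the optimal approximation ratio as a variational constant $\rho$. A projected gradient method attains every fixed ratio below $\rho$ at a dimension-free rate, and every larger ratio requires exponentially many queries. We prove $1/e<0.3684\le\rho<0.378$, whereas DR-submodular functions admit ratio $2\sqrt3-3>0.464$. The barrier $0.378$ persists for a finite minimum of smooth DR-submodular functions when each query reveals only the worst scenario. In that model, even the unconstrained ratio is at most $22/45<1/2$. If the scenarios can also be queried individually, the optimal ratio over down-closed sets is exactly $2\sqrt3-3$, already for two scenarios.

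## 1. Introduction.

A continuous DR-submodular function is concave along every nonnegative direction. This property, called up-concavity, drives the classical analyses of continuous greedy and gradient methods. Unlike DR-submodularity, it survives pointwise minima.

Lee, Ho-Nguyen and Lee [12] base their approach to robust submodular maximization on this fact. They treat the worst case over a family of scenarios as one non-smooth up-concave function and optimize it through up-super-gradients. For monotone objectives this reduction costs nothing: their ratio $1/2$ has since been raised to $1-1/e$ [16], which is optimal even for one scenario.

For non-monotone objectives, the DR-submodular ratio has risen from $1/e$ to $2\sqrt3-3$ [1, 10]. To our knowledge, nothing above $1/e$ was known for up-concave functions, and no hardness result separated the two classes. We ask how much up-concavity alone can deliver.

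**Our contributions.** Objectives are nonnegative on the unit cube and have bounded up-super-gradients. Feasible sets are compact, convex and down-closed.

- We identify the optimal ratio $\rho$ for up-concave maximization. For fixed $\epsilon$, ratio $\rho-\epsilon$ is attained with additive error $O(1/\sqrt T)$ after $T$ projected steps (Theorem 1). Ratio $\rho+\epsilon$ needs exponentially many queries (Theorem 3). The method uses finitely many weights that depend only on $\epsilon$ and whose existence is proved by compactness.
- We prove $0.3684\le\rho<0.378$ (Theorem 4), although we have no closed form for $\rho$. Thus $1/e$ can be beaten, by an explicit method (Theorem 2). However, none of the DR-submodular ratios $0.385$, $0.401$, $4/9$ and $2\sqrt3-3$ extends to up-concave functions.
- We show that the up-concave reduction is lossy for robust maximization. If a query reveals only the worst scenario and its gradient, the ratio is at most $0.378$ under one budget constraint and at most $22/45$ on the whole cube (Theorem 5). If individual scenarios can also be queried, the optimal ratio is $2\sqrt3-3$ (Theorem 6).

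## 2. Related work.

Measured continuous greedy gives $1/e$ over down-closed sets [3, 10], as does the linearization of Lu et al. [13]. The underlying argument needs only up-concavity. For submodular and DR-submodular objectives, the ratio was improved to $0.372$ [8], $0.385$ [4], $0.401$ [5], $4/9$ [2] and $2\sqrt3-3$ [1]. On the cube, the optimal DR-submodular ratio is $1/2$ [9, 14].

Wilder [18] used up-concavity for robust objectives, and Chen et al. [7] obtained robust guarantees for distributions over solutions. Pedramfar and Aggarwal [16], extending Zhang et al. [19], reduced several up-concave problems to online linear optimization. Algorithm 1 follows that reduction.

Closest to Theorems 1 and 3 is the work of Chen, Gao, Lin, Sun and Zhang [6]. They characterize the DR-submodular threshold through a duality between balanced test functions and linear comparisons. We borrow this plan and the joint scaling of small coordinates. They discard an intermediate range of coordinates, which we cannot do: an up-concave function may lose all its value when one coordinate is dropped. We use closure under minima instead.

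Hidden partitions and the logarithmic cutoff come from the symmetry gap method [9, 15, 17]. In Theorem 6, the algorithm is a direct consequence of the comparison of Aggarwal and Du [1]. The hard instance combines polynomials that they used to bound objective-independent rounding maps.

## 3. Problem setting.

We study
$$\mathrm{OPT}=\max_{x\in\mathcal X}F(x),\qquad F:[0,1]^d\to\mathbb R_+ .$$
The set $\mathcal X\subseteq[0,1]^d$ is nonempty, compact, convex and down-closed, has diameter at most $D$, and admits Euclidean projection. Products and inequalities of vectors are coordinatewise.

### 3.1. Definitions and structural assumptions.

Two points are *comparable* if one dominates the other. A function is *up-concave* if it is concave on every segment with comparable endpoints. Following [12], $g$ is an *up-super-gradient* of $F$ at $x$ if
$$F(y)\le F(x)+\langle g,y-x\rangle\quad\text{for all }y\text{ comparable with }x.$$
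A $C^1$ function is *DR-submodular* if its gradient is coordinatewise nonincreasing. Such a function is up-concave, and its gradient is an up-super-gradient.

We assume that $F$ is up-concave. At any point of the cube, an oracle returns $F(x)$ and an up-super-gradient $g(x)$, Borel in $x$, with $\|g(x)\|\le G$. In particular, $F$ is Lipschitz.

Up-concavity is preserved by averages, infima, and composition with affine maps whose linear part is nonnegative. Concavity on a segment is a local property. Hence both up-concavity and the up-super-gradient inequality can be checked locally. The next lemma is proved in the appendix.

**Lemma 1.**

(a) If $F$ is nonnegative and up-concave on a unit cube, then for all $o,u,w$ in that cube,
$$F(ou+(\mathbf 1-o)w)\ge(\min_i u_i)(1-\max_i w_i)\,F(o).$$

(b) A bounded up-concave function on an open box is Lipschitz away from the boundary and has an up-super-gradient everywhere. The one of least norm is Borel in the point.

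We call a ratio $\alpha$ *hard* if the following holds for some $c>0$ and infinitely many $d$. Every randomized algorithm that makes at most $e^{cd}$ oracle calls and returns $\hat x\in\mathcal X$ has $\mathbb EF(\hat x)\le\alpha\,\mathrm{OPT}$ on some instance with $0<GD\le\mathrm{OPT}/c$.

### 3.2. The constant $\rho$.

Fix $k\ge1$ and $q\in(0,1]^k$. For $\xi=(a,s,u,w)$ in
$$\Omega=[0,1]\times[0,\infty)\times[0,1]^k\times[0,1]^k,$$
define
$$\Pi\xi=(a+s,\ qu+(\mathbf 1-q)w),\qquad \Delta(\sigma,y)=(0,\sigma,y,y).$$
Put $\xi^*=(1,0,\mathbf 1,\mathbf 0)$ and $v^*=\Pi\xi^*=(1,q)$.

To interpret this, imagine $k$ blocks of coordinates, with a hidden optimum occupying a fraction $q_j$ of block $j$. Then $u_j$ and $w_j$ are the means of a query on and off the optimum. The pair $(a,s)$ describes one more block, in which the optimum is very sparse. Without knowing the optimum, an algorithm controls only $\Pi\xi$.

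**Definition 1.** A *test* is an up-concave function $\Phi:\Omega\to[0,1]$ with $\Phi(\xi^*)=1$ that has an up-super-gradient of the form $\Pi^\top m$ at $\Delta v$, for every $v\in(0,\infty)\times(0,1)^k$. Its *value* is
$$\sup\{\Phi(\Delta v):0<v<v^*\}.$$
The constant $\rho$ is the infimum of the values over all $k$, $q$ and tests.

The *imbalance* of a vector $\gamma=(\gamma_a,\gamma_s,\gamma_u,\gamma_w)$ is
$$B(\gamma)=(\gamma_a-\gamma_s,\ (\mathbf 1-q)\gamma_u-q\gamma_w).$$
It vanishes exactly when $\gamma$ has the form $\Pi^\top m$.

## 4. Projected gradient method.

Fix an optimal point $o$. We may assume $\mathrm{OPT}>0$. A *comparison with ratio $\alpha$* assigns to each $x\in\mathcal X$ a finite set $Y(x)$ of points in $[0,x]$ and a vector $\Gamma(x)$, both independent of $o$, such that
$$\alpha F(o)\le\max_{y\in Y(x)}F(y)+\langle\Gamma(x),o-x\rangle.\tag{1}$$

> **Algorithm 1.** Set $x_1=0$. For $t=1,\dots,T$:
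> 1. Evaluate $F$ on $Y(x_t)$.
> 2. Obtain a conditionally unbiased estimate $\Gamma_t$ of $\Gamma(x_t)$ with $\|\Gamma_t\|\le M$.
> 3. Set $x_{t+1}=\operatorname{Proj}_{\mathcal X}\big(x_t+\frac{D}{M\sqrt T}\Gamma_t\big)$.
>
> Return the best point $\hat x$ evaluated in step 1.

**Lemma 2.** Under (1), $\hat x\in\mathcal X$ and $\mathbb EF(\hat x)\ge\alpha\,\mathrm{OPT}-MD/\sqrt T$.

*Proof.* Feasibility follows from down-closedness. Let $\eta$ be the step size. As in [20], nonexpansiveness of the projection gives
$$2\eta\langle\Gamma_t,o-x_t\rangle\le\|x_t-o\|^2-\|x_{t+1}-o\|^2+\eta^2M^2.$$
Hence $\sum_t\langle\Gamma_t,o-x_t\rangle\le MD\sqrt T$. Take expectations and average (1) over $t$. ∎

### 4.1. Attaining every ratio below $\rho$.

Fix $0<\epsilon<1/4$ and put $S=2/\epsilon$. Let $q_j=(1-\epsilon)^j$, and let $k$ be the first index with $q_k\le\epsilon/S$. Write
$$U=(0,S)\times(0,1)^k,\qquad U_0=\{v:0<v<v^*\}.$$
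A *pair* $(\Psi,\gamma)$ consists of a nonnegative up-concave function $\Psi$ on $\Omega\cap\{s\le S\}$ and an up-super-gradient $\gamma(v)$ at $\Delta v$ for each $v\in U$. Pairs form a convex cone.

**Lemma 3.** There are a finite set $V\subset U$, a probability vector $\lambda$ on $V\cap U_0$, and vectors $m_v$ such that every pair with $\Psi(\xi^*)>0$ satisfies
$$(\rho-2\epsilon)\Psi(\xi^*)\le\sum_{v\in V\cap U_0}\lambda_v\Psi(\Delta v)+\sum_{v\in V}\langle m_v,B(\gamma(v))\rangle.\tag{2}$$

*Proof.* We claim that, for some finite $V\subset U$ and some $\eta>0$, no pair satisfies
$$\Psi(\xi^*)\ge1,\qquad \Psi(\Delta v)\le\rho-2\epsilon\ \text{ on }V\cap U_0,\qquad \|B(\gamma(v))\|_\infty\le\eta\ \text{ on }V.\tag{3}$$

Let $\mathcal K(V,\eta)$ be the set of up-concave $\Phi:\Omega\to[0,1]$ with three properties:

- $\Phi(\xi^*)=1$, and $\Phi=1$ wherever $s\ge S/2$;
- $\Phi(\Delta v)\le\rho-\epsilon$ on $V\cap U_0$;
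- for each $v\in V$, some up-super-gradient at $\Delta v$ has imbalance at most $\eta$ in sup norm.

A pair satisfying (3) gives a member of this set, namely $\min\{\Psi+\epsilon(a+s),1\}$, extended by $1$ for $s>S$. The extension is up-concave by locality. The linear term does not change imbalances, and $0$ is an up-super-gradient wherever the value is $1$.

The up-super-gradients in the third property are bounded in terms of $v$ and $\eta$. Indeed, $0\le\Phi\le1$ and $\Delta v$ is interior in the variables $s,u,w$, which bounds those components. The imbalance then bounds $\gamma_a$. It follows that $\mathcal K(V,\eta)$ is closed in the compact product space $[0,1]^\Omega$.

If the claim failed, these sets would have the finite intersection property. Any member of their intersection is a test of value at most $\rho-\epsilon$. This contradicts Definition 1 and proves the claim.

Now consider the vectors
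$$\big((\Psi(\Delta v))_{v\in V\cap U_0},\ (B(\gamma(v)))_{v\in V}\big)$$
arising from pairs with $\Psi(\xi^*)\ge1$. They form a convex set disjoint from $\{(t,z):t\le(\rho-2\epsilon)\mathbf 1,\ \|z\|_\infty\le\eta\}$. Separation gives $(\lambda,m)\ne0$ with $\lambda\ge0$ such that, on these pairs, the right side of (2) is at least $(\rho-2\epsilon)\|\lambda\|_1+\eta\|m\|_1$. The pair $\Psi\equiv1$, $\gamma\equiv0$ shows that $\lambda\ne0$. Normalize $\lambda$ and use homogeneity. ∎

**Theorem 1.** For every $\epsilon>0$ there are a constant $C_\epsilon$ and a deterministic version of Algorithm 1, with at most $C_\epsilon$ oracle calls per iteration, such that
$$F(\hat x)\ge(\rho-\epsilon)\,\mathrm{OPT}-C_\epsilon GD/\sqrt T.$$

*Proof.* It suffices to give a comparison with ratio $\rho-3\epsilon$, which we may assume positive. Given $x$, call coordinate $i$ *small* if $x_i\le q_k$. Otherwise give it the type $j$ with $q_j<x_i\le q_{j-1}$, where $q_0=1$. Set $c_i=1-\epsilon$ for small $i$ and $c_i=q_j/x_i$ for type $j$. Thus $1-\epsilon\le c_i\le1$. Define
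$$(L\xi)_i=\begin{cases}c_i(ao_i+sx_i),& i\text{ small},\\ c_io_iu_j+(1-c_io_i)w_j,& i\text{ of type }j.\end{cases}$$
This linear map has nonnegative coefficients and sends $\Omega\cap\{s\le S\}$ into the cube. The point $y_v=L\Delta v$ does not depend on $o$, and $y_v\le x$ for $v\in U_0$.

Therefore $\Psi=F\circ L$ and $\gamma(v)=L^\top g(y_v)$ form a pair. Lemma 1(a) gives $\Psi(\xi^*)=F(co)\ge(1-\epsilon)F(o)$. Each component of $B(\gamma(v))$ equals
$$\sum_i c_i\,g_i(y_v)(o_i-x_i),$$
where the sum runs over the small coordinates or over one type.

So (2) yields (1) with $Y(x)=\{y_v:v\in V\cap U_0\}$. The vector $\Gamma(x)$ is computed from $|V|$ oracle calls, and $\|\Gamma(x)\|\le G\sum_v\|m_v\|_\infty$. Apply Lemma 2. ∎

### 4.2. An explicit method that beats $1/e$.

Measured continuous greedy bounds its progress at each time using earlier values. We slow the path down at first, and use a later value to improve the bound on its early progress.

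**Theorem 2.** An explicit randomized version of Algorithm 1, with two oracle calls per iteration, satisfies
$$\mathbb EF(\hat x)\ge0.3684\,\mathrm{OPT}-O(GD/\sqrt T).$$

*Proof.* By homogeneity, take $F(o)=1$. Let $\theta(t)=1/2$ on $[0,0.4]$ and $\theta(t)=1$ on $(0.4,1.2]$. Define a nondecreasing path by
$$y(0)=0,\qquad y'(t)=x\,(\theta(t)\mathbf 1-y(t)).$$
Since $\int\theta=1$, we have $y(1.2)\le x$. Let $b(t)$ be the scalar solution for $x=1$, so that $y(t)\le b(t)\mathbf 1$. Explicitly, $1-b(t)=(1+e^{-t})/2$ for $t\le0.4$, and $1-b(0.4+\tau)=(1-b(0.4))e^{-\tau}$.

Put $K(t)=F(y(t))$ and $\Psi(u,w)=F(ou+(\mathbf 1-o)w)$. Points of the path are comparable. Applying the up-super-gradient inequality on both sides of $t$ shows that $K'=\langle g(y),y'\rangle$ almost everywhere. Hence
$$\Psi(\theta\mathbf 1,y)\le K+\langle g(y),o(\theta\mathbf 1-y)\rangle=K+K'+\langle(\theta\mathbf 1-y)g(y),\,o-x\rangle.$$

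Write $A\succeq A'$ if $A+\langle\Gamma,o-x\rangle\ge A'$ for a vector
$$\Gamma=\int_0^{1.2}\omega(t)\,(\theta(t)\mathbf 1-y(t))\,g(y(t))\,dt$$
whose bounded weight $\omega\ge0$ is independent of $F$, $x$ and $o$. Integration gives
$$K(t_1)\succeq e^{t_0-t_1}K(t_0)+\int_{t_0}^{t_1}e^{t-t_1}\Psi(\theta(t)\mathbf 1,y(t))\,dt.\tag{4}$$
By Lemma 1(a), $\Psi(\theta\mathbf 1,y)\ge\theta(1-b)$. Therefore
$$K(0.4)\succeq\tfrac14(1-0.6e^{-0.4})>0.14945,\qquad K(0.4+\tau)\succeq e^{-\tau}\big(K(0.4)+0.83516\,\tau\big).\tag{5}$$
In particular, $K(0.9)\succeq0.3439$.

We now revisit the first phase. Let $\bar y=y(0.9)$ and $\bar b=b(0.9)<1/2$. Since $\bar y\le\mathbf 1-\bar y$, up-concavity and Lemma 1(a) give
$$\Psi(\tfrac12\mathbf 1,\bar y)\ge\tfrac12\Psi(\bar y,\bar y)+\tfrac12\Psi(\mathbf 1-\bar y,\bar y)\ge\tfrac12K(0.9)+\tfrac12(1-\bar b)^2.$$

Fix $t\le0.4$ and put $\lambda=5t/7$. We have $\bar y_i=1-(e^{-0.5x_i}+e^{-0.9x_i})/2$. As a function of $x_i$, the difference $y_i(t)-\lambda\bar y_i$ vanishes at $0$ and has derivative
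$$\tfrac t2e^{-tx_i}-\tfrac{5t}7\big(0.25e^{-0.5x_i}+0.45e^{-0.9x_i}\big)\ge0.$$
Thus $y(t)=\lambda\bar y+(1-\lambda)z$ with $0\le(1-\lambda)z\le(b(t)-\lambda\bar b)\mathbf 1$. Also $z\le\bar y$, because $y(t)\le\bar y$. Concavity between $z$ and $\bar y$ now yields
$$\begin{aligned}\Psi(\tfrac12\mathbf 1,y(t))&\ge\lambda\Psi(\tfrac12\mathbf 1,\bar y)+\tfrac12\big(1-\lambda-b(t)+\lambda\bar b\big)\\&\ge\tfrac12(1-b(t))+\tfrac{5t}{14}\big(K(0.9)-\tfrac14\big),\end{aligned}$$
where we used $\bar b(1-\bar b)\le1/4$.

Insert this in (4). Since $\int_0^{0.4}te^{t-0.4}dt=e^{-0.4}-0.6>0.07032$, we obtain
$$K(0.4)\succeq0.14945+\tfrac5{14}(0.07032)(0.0939)>0.1518.$$
Then (5) gives $K(1.2)\succeq e^{-0.8}(0.1518+0.668128)>0.3684$.

This is (1) with $Y(x)=\{y(1.2)\}$ and
$$\omega(t)=e^{t-1.2}+\tfrac5{14}(e^{-0.4}-0.6)\,e^{t-1.7}\,\mathbb 1[t\le0.9].$$
Sampling $t$ uniformly estimates $\Gamma$ with one call and norm $O(G)$. Apply Lemma 2. ∎

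## 5. Query lower bounds.

Split the coordinates into a fixed number of blocks of fixed relative sizes. In each block, *mark* a uniformly random subset of prescribed rational density in $(0,1)$. A point is *$\delta$-balanced* if, in every block, its marked and unmarked means differ by less than $\delta$. The following standard lemma is proved in the appendix.

**Lemma 4.** Suppose that, at $\delta$-balanced points, an oracle agrees with a reference oracle that does not depend on the marks. Then there is $c>0$ such that, for large $d$, any algorithm making at most $e^{cd}$ calls returns a $\delta$-balanced point with probability at least $1-e^{-cd}$.

### 5.1. From tests to hard instances.

A test conceals the marks only to first order. We modify it so that it conceals them exactly near the image of $\Delta$.

**Theorem 3.** Every ratio above $\rho$ is hard, even when $\mathcal X$ is a partition matroid polytope.

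*Proof.* Fix a test $\Phi$ of value $\rho_\Phi$, and then a small $\epsilon>0$. Put $H=\Phi\circ\Delta$ and $r(\xi)=\max\{a,\|u-w\|_\infty\}$. Constants $C$ may depend on $\Phi$ and $\epsilon$.

*Averaging.* Let $\varphi$ be a smooth probability density supported in $[\epsilon,2\epsilon]$. Define
$$\Phi_1(\xi)=\int\Phi\big((1-4\epsilon)\xi+t\Delta\mathbf 1\big)\varphi(t)\,dt,\qquad H_1=\Phi_1\circ\Delta.$$
We use the enlarged domain $0\le a\le1+\epsilon$, $s\ge-\epsilon/4$ and $u,w\in[-\epsilon/4,1+\epsilon/4]^k$. There $\Phi_1$ is up-concave. It is also Lipschitz in $(s,u,w)$, because in these variables the arguments of $\Phi$ stay away from the boundary.

Let $v=\Pi\xi$ and $r=r(\xi)$. Suppose that $v-r\mathbf 1$ is interior and $v-2r\mathbf 1\ge0$. Then
$$\Delta(v-2r\mathbf 1)\le\Delta(v-r\mathbf 1)\le\xi.$$
Apply the up-super-gradient $\Pi^\top m$ at the middle point to both outer points, and add. The linear terms cancel, leaving
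$$\Phi(\xi)\le2H(v-r\mathbf 1)-H(v-2r\mathbf 1).$$
Use this inequality inside the integral, and move the second difference onto $\varphi$. For $r\le\epsilon/4$ we get
$$\Phi_1(\xi)\le H_1(\Pi\xi)+\|\varphi''\|_1r^2.$$
Conversely, $\Phi_1(\xi)\ge(1-a)\Phi_1(0,s,u,w)\ge H_1(\Pi\xi)-Cr$.

Choose a rational $q'$ with $0<q'<q$, and let $\Pi'$ be the corresponding map. Note that $\|\Pi\xi-\Pi'\xi\|_\infty\le\|q-q'\|_\infty r$. If $q'$ is close to $q$ and $r_0>0$ is small, then
$$-Cr\le\Phi_1(\xi)-H_1(\Pi'\xi)\le\epsilon r/2\qquad\text{whenever }r\le r_0.\tag{6}$$

*Gluing.* Since $r$ is convex, $\Phi_2=\Phi_1+\epsilon(r_0/4-r)$ is up-concave. By (6), $\Phi_2<H_1\circ\Pi'$ when $r_0/2<r\le r_0$. Also, for some $0<\delta<r_0/2$, we have $\Phi_2>H_1\circ\Pi'$ when $r<\delta$. Set
$$\Phi_3=\begin{cases}\min\{\Phi_2,H_1\circ\Pi'\},&r<r_0,\\ \Phi_2,&r>r_0/2,\end{cases}\qquad \Phi_4=\min\{\Phi_3+2\epsilon+\epsilon(a+s),\,1\}.$$
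The two cases agree on their overlap, so $\Phi_3$ is up-concave. Since $\Phi_3\ge-2\epsilon$, the function $\Phi_4$ is nonnegative. If $r<\delta$ or $a+s>1/\epsilon$, then
$$\Phi_4(\xi)=\min\{H_1(\Pi'\xi)+2\epsilon+\epsilon(a+s),\,1\}.\tag{7}$$

*Embedding.* Choose a rational $\pi\in(0,\epsilon)$ with $\pi+\pi/\epsilon<\delta/2$. Take blocks $E_0,\dots,E_k$ of size $N$, with mark densities $\pi,q'_1,\dots,q'_k$. Let $\mathcal X$ bound the sum over each block by its number of marks.

For a point $x$, define $\xi(x)$ as follows. Let $a$ be $\pi$ plus the marked mean in $E_0$. Let $s$ be the unmarked sum in $E_0$ divided by $\pi N$. Let $u_j,w_j$ be the marked and unmarked means in $E_j$.

Then $F(x)=\Phi_4(\xi(x))$ is up-concave on a neighborhood of the cube. The oracle returns its least-norm up-super-gradient there. By Lemma 1(b), $G=O(d^{-1/2})$, so $GD=O(1)$. At the indicator of the marks, Lemma 1(a) applied to $\Phi$ with $o=\xi^*$ gives $F\ge(1-4\epsilon)(1-2\epsilon)$.

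The vector $\Pi'\xi(x)$ depends only on the block means. Suppose that $x$ is $(\delta/2)$-balanced. If its mean in $E_0$ exceeds $\pi/\epsilon$, then $a+s>1/\epsilon$. Otherwise $r<\delta$. In both cases (7) holds near $x$, so Lemma 4 applies with (7) as the reference function.

It remains to bound (7) on $\mathcal X$, where $\Pi'\xi\le v^*+\epsilon\mathbf 1$. Every argument $v$ of $H$ in the integral for $H_1(\Pi'\xi)$ satisfies $0<v\le v^*+3\epsilon\mathbf 1$. Concavity along the ray from $0$ gives $H(v)\le(1+4\epsilon/\min_jq_j)\rho_\Phi$. Thus (7) is at most $(1+4\epsilon/\min_jq_j)\rho_\Phi+4\epsilon$ on $\mathcal X$. Let $\epsilon\to0$, and then let $\rho_\Phi\to\rho$. ∎

### 5.2. A test of value below $0.378$.

Let $\beta=\sqrt2-1$ and $\nu=(2+\sqrt2)/4$. They satisfy $2\nu(1-\beta)=\nu(1+\beta^2)=1$. Define $h\in C^1[0,1]$ by
$$h(0)=0,\qquad h'(0)=2-\nu,\qquad h''(b)=\begin{cases}-1/(1-b),&\beta<b<2/3,\\-2\nu,&b<\beta\text{ or }b>2/3.\end{cases}$$
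Let $\ell_b(u)=h(b)+h'(b)(u-b)$ be the tangent at $b$. Since $h''\le-2\nu$,
$$\ell_b(u)\ge h(u)+\nu(u-b)^2,\qquad\text{and in particular}\quad \ell_b(0)\ge\nu b^2.\tag{8}$$
Integrating $\frac{d}{db}\ell_b(1)=(1-b)h''(b)$ gives
$$\ell_b(1)\ge1-b+\nu(\beta-b)_+^2,\qquad\text{with equality for }b\le2/3.\tag{9}$$

On $[\beta,2/3]$ we have $h'(b)=3-3\nu+\ln\frac{1-b}{1-\beta}$. This vanishes at a point $b^*\approx0.6225$. Hence
$$\max h=\ell_{b^*}(1)=1-b^*=(2-\sqrt2)\,e^{(3\sqrt2-6)/4}<0.3776.\tag{10}$$

Set $\mu_0=0$ and $\mu_b=\big((1-\ell_b(1))/b-\nu(1-b)\big)_+$ for $b>0$. By (9), $\mu_b+\nu(1-b)\le1$. Define
$$\psi_b(a,u,w)=\ell_b(u)+(b-w)\big(\mu_ba+\nu(u-b)\big).$$

**Lemma 5.** For every $b\in[0,1]$, the function $\psi_b$ is nonnegative and DR-submodular on $[0,1]^3$, and $\psi_b(1,1,0)\ge1$. Moreover, $\psi_b(0,y,y)\ge h(y)$ with equality at $y=b$, and $\nabla\psi_b(0,b,b)=(0,h'(b),0)$.

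*Proof.* The only nonzero second derivatives are $-\mu_b$ and $-\nu$. The choice of $\mu_b$ gives $\psi_b(1,1,0)\ge1$; for $b=0$, use $\ell_0(1)=2-\nu>1$. The claims along $(0,y,y)$ follow from (8) and differentiation.

Since $\psi_b$ is affine in each variable, we check nonnegativity at the vertices. For $w=0$, it follows from $\ell_b(0)\ge\nu b^2$ and $\ell_b(1)\ge0$. For $w=1$, the worst case is $a=1$. If $u=1$, then
$$\psi_b=\ell_b(1)-(1-b)\big(\mu_b+\nu(1-b)\big)\ge0.$$

If $u=0$, it suffices by (8) to show $(1-b)(\mu_b-\nu b)\le\nu b^2$. We may assume $\mu_b>0$. Then (9) and $1-\nu=\nu\beta^2$ give
$$\mu_b-\nu b\le\nu\big(\beta^2-(\beta-b)_+^2/b\big).$$
For $b\ge\beta$, the right side is at most $\nu b^2$. For $b<\beta$, it is at most $\nu b^2/(1-b)$, by the Cauchy–Schwarz inequality $\beta^2\le(\beta-b)^2/b+b^2/(1-b)$. ∎

**Theorem 4.** $0.3684\le\rho\le(2-\sqrt2)\,e^{(3\sqrt2-6)/4}<0.3776$.

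*Proof.* Take $k=1$, $q=1$ and $\Phi(a,s,u,w)=\min\{1,\inf_b\psi_b(a,u,w)\}$. By Lemma 5, $\Phi(\xi^*)=1$ and $\Phi(\Delta(\sigma,b))=h(b)$. At $\Delta(\sigma,b)$, the function $\psi_b$ touches $\Phi$ from above, so its gradient $\Pi^\top(0,h'(b))$ is an up-super-gradient of $\Phi$. Thus $\Phi$ is a test, and (10) gives the upper bound.

The hard instances of Theorem 3 have $GD=O(\mathrm{OPT})$. On them, Theorem 2 attains any ratio below $0.3684$ with a number of queries independent of $d$. This gives the lower bound. ∎

## 6. Robust DR-submodular maximization.

Now let $F(x)=\min_{p\in\mathcal P}f(x,p)$, with the minimum attained. Each scenario $f(\cdot,p)$ is nonnegative, $C^1$ and DR-submodular, with gradient norm at most $G$.

The *worst-case oracle* returns $F(x)$, a minimizing scenario $p$, and $\nabla_xf(x,p)$. This gradient is an up-super-gradient of $F$, and it is the one used by the mirror-prox method of [12]. The *scenario oracle* also returns the value and gradient of any chosen scenario at any point of the cube.

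In this section, $u_j$ and $w_j$ are the marked and unmarked means of block $E_j$, and $q_j$ is its mark density. The block means are $y=qu+(\mathbf 1-q)w$. We write $Z=(y_1+y_2)(2-y_1-y_2)\in[0,1]$. All second derivatives of $Z$ in $(u_1,u_2,w_1,w_2)$ are negative constants. We also need a cutoff as in [17], proved in the appendix.

**Lemma 6.** Fix a bounded family of quadratic forms $R$ on $\mathbb R^m$ and $\eta>0$. There are $\delta\in(0,1/2)$ and a smooth $\zeta:\mathbb R^m\to[0,1]$ with the following properties. We have $\zeta(z)=0$ for $\|z\|\le\delta$ and $\zeta(z)=1$ for $\|z\|\ge1/2$. For every $R$ in the family, all entries of $\nabla^2(\zeta R)-\zeta\nabla^2R$ are at most $\eta$ in absolute value.

### 6.1. Access through the worst scenario.

**Lemma 7.** Take two blocks and a continuous $H:[0,1]^2\to\mathbb R$. For each $v\in[0,1]^2$, let $Q_v(u,w)$ be a nonnegative DR-submodular quadratic on $[0,1]^4$, with coefficients bounded uniformly in $v$. Assume:

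1. $Q_v(\mathbf 1,\mathbf 0)\ge\tau>0$;
2. $Q_v(y,y)\ge H(y)$ for all $y$, with equality at $y=v$;
3. $(1-q_j)\partial_{u_j}Q_v=q_j\partial_{w_j}Q_v$ at $(v,v)$, for $j=1,2$.

Let $\mathcal X$ be independent of the marks and contain their indicator, and suppose $H(y)\le\alpha$ on $\mathcal X$. Then every ratio above $\alpha/\tau$ is hard for the worst-case oracle. The scenarios can be taken smooth, and their number independent of $d$.

*Proof.* By condition 3, $R_v=Q_v(u,w)-Q_v(y,y)$ vanishes together with its gradient at $(v,v)$. It is therefore a quadratic form in $z=(u-v,w-v)$. It also vanishes when $u=w$. For $\epsilon>0$, define
$$f_v^0=Q_v(y,y)+\epsilon\big(Z+2-\|y\|^2+\|y-v\|^2\big),\qquad f_v=f_v^0+\zeta(z)R_v.$$
The bracket is nonnegative and equals $Z$ plus an affine function. The rest of $f_v$ is a convex combination of $Q_v(u,w)$ and $Q_v(y,y)$. Hence $f_v\ge0$ and $f_v(\mathbf 1,\mathbf 0)\ge\tau$. For small $\eta$ in Lemma 6, the Hessian of $\epsilon Z$ absorbs the cutoff error, so $f_v$ is DR-submodular.

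Put $\hat H=H+\epsilon(Z+2-\|y\|^2)$. Then $f^0_v\ge\hat H+\epsilon\|y-v\|^2$, with equality at $y=v$. By compactness, there is a finite set $\mathcal P$ with
$$\min_{v\in\mathcal P}f_v^0\le\hat H+\epsilon\delta^2/32\le H+4\epsilon.$$

Suppose $\|u-w\|_\infty<\delta'$, with $\delta'$ small enough. If $\|y-v\|\le\delta/4$, then $f_v=f_v^0$ near $(u,w)$. Otherwise, both functions are at least $\hat H+\epsilon\delta^2/16-O(\delta')$, so $v$ is a minimizer in neither family.

With a fixed tie-breaking rule, the two families thus give identical oracle answers at $\delta'$-balanced points. The family $f_v^0$ does not depend on the marks, and $G=O(d^{-1/2})$. Apply Lemma 4 and let $\epsilon\to0$. ∎

**Theorem 5.** For the worst-case oracle with finitely many smooth scenarios:

(a) ratio $0.378$ is hard when $\mathcal X=\{x\in[0,1]^d:\sum_ix_i\le K\}$;

(b) every ratio above $22/45$ is hard when $\mathcal X=[0,1]^d$.

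*Proof.* (a) Fix a small rational $\kappa>0$. Take $q=(\kappa^2,1-\kappa^2)$ and $|E_1|=|E_2|/\kappa^2$, and let $K$ be the number of marks. Feasibility implies $y_1\le2\kappa^2$. For $v=(v_1,b)$, set
$$Q_v=\psi_b(u_1,y_2,w_2)-\mu_bv_1(b-w_2)+\kappa\big(b^2+(1-2b)y_2\big)+\frac{v_1^2+2(1-v_1)y_1}{\kappa}+\kappa.$$
This is DR-submodular. Since $v_1\le v_1^2/\kappa+\kappa$, we have $Q_v\ge\psi_b(u_1,y_2,w_2)\ge0$. In particular,
$$Q_v(\mathbf 1,\mathbf 0)\ge\psi_b(1,1-\kappa^2,0)\ge1-\kappa^2.$$

The function $Q_v$ is an affine function of $y$ plus $(b-w_2)\big(\mu_b(u_1-v_1)+\nu(y_2-b)\big)$. This gives condition 3. Put
$$H(y)=h(y_2)+\kappa y_2(1-y_2)+y_1(2-y_1)/\kappa+\kappa.$$
By (8),
$$Q_v(y,y)-H(y)\ge\kappa(y_2-b)^2-\mu_b(y_2-b)(y_1-v_1)+(y_1-v_1)^2/\kappa\ge0,$$
with equality at $y=v$. On $\mathcal X$ we have $H\le\max h+6\kappa$. Lemma 7 and (10) prove (a).

(b) Take equal blocks and $q=(1/4,3/4)$. Let
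$$J=(w_1-v_1)(u_2-v_2)-(u_1-v_1)(w_2-v_2).$$
Then $|J|\le1$, since $|J|$ is twice the area of the triangle $u,v,w$ in the unit square. Define
$$\begin{aligned}Q_v={}&9\big[(1+2v_1)u_1(1-w_1)+(3-2v_1)w_1(1-u_1)\big]\\&+9\big[(3-2v_2)u_2(1-w_2)+(1+2v_2)w_2(1-u_2)\big]\\&+5w_2(1-u_1)+3u_1(1-w_2)+15u_2(1-w_1)+9w_1(1-u_2)+18J.\end{aligned}$$
The quadratic part is $-36u_1w_1-36u_2w_2-26u_1w_2-6u_2w_1$, so $Q_v$ is DR-submodular. Direct substitution gives $Q_v(\mathbf 1,\mathbf 0)=54$.

We check nonnegativity at the vertices, where only the term $18J$ can be negative.

- If $u=w$, then $J=0$.
- If $u$ and $w$ differ in both coordinates, the first two lines total at least $18$.
- If they differ in one coordinate, those lines total at least $9$. Here $J$ is $(w_1-u_1)(u_2-v_2)$ or $(w_1-v_1)(u_2-w_2)$. So $J<0$ forces $w_1\ne u_2$, which contributes at least another $9$.

At $(v,v)$ we have
$$\partial_{w_1}Q_v=3\partial_{u_1}Q_v=36-54v_1-24v_2,\qquad \partial_{u_2}Q_v=3\partial_{w_2}Q_v=42-24v_1-54v_2,$$
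which is condition 3. For every $v$,
$$Q_v(y,y)=H(y):=48y_1+56y_2-36y_1^2-36y_2^2-32y_1y_2.$$
This concave function has maximum $132/5$, attained at $(2/5,3/5)$. Lemma 7 gives the ratio $(132/5)/54=22/45$. ∎

### 6.2. Access to individual scenarios.

Let $\alpha_0=2\sqrt3-3$. We use the following result of Aggarwal and Du [1, Theorem 4.2 and Section 5.1]. There is an explicit map $\phi$ with $0\le\phi(x)\le x$ such that every nonnegative $C^1$ DR-submodular $f$ satisfies
$$\alpha_0f(o)\le f(\phi(x))+\langle\Gamma_f(x),o-x\rangle\qquad\text{for all }x,o\in[0,1]^d.\tag{11}$$
The map $\phi$ does not depend on $f$. If $\|\nabla f\|\le G$, one gradient query gives an unbiased estimate of $\Gamma_f(x)$ of norm at most $\operatorname{poly}(d)\,G$.

**Theorem 6.** With the scenario oracle, Algorithm 1 returns one feasible point with
$$\mathbb EF(\hat x)\ge\alpha_0\,\mathrm{OPT}-\operatorname{poly}(d)\,GD/\sqrt T,$$
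for any number of scenarios. Every ratio above $\alpha_0$ is hard, already for two scenarios and one constraint $\sum_ix_i\le K$.

*Proof.* Let $p$ be a worst scenario at $\phi(x)$, and apply (11) to $f(\cdot,p)$. Since $F(o)\le f(o,p)$, this gives (1) with $Y(x)=\{\phi(x)\}$. Lemma 2 proves the first claim.

For hardness, fix a small rational $\pi>0$. Take $q=(\pi,1-\pi,1/2)$, with $|E_2|=|E_3|=N$ and $|E_1|=2N/\pi^2$. Let $K$ be the number of marks, so that feasibility implies $y_1\le\pi+\pi^2$.

With $R=(1-\pi)(u_1-w_1)(u_2-w_2)$, we have the identity
$$u_1(1-w_2)+\frac{1-\pi}\pi w_1(1-u_2)=\frac{y_1(1-y_2)}\pi+R.$$
The left side and the first term on the right are both nonnegative and DR-submodular. By Lemma 6 with small $\eta$, so is
$$f_1=\frac{y_1(1-y_2)}\pi+\zeta(u_1-w_1,u_2-w_2)\,R+\pi Z.$$

Next let $P=y_3^2-(|u_3-w_3|/2-\pi)_+^2$. This function is $C^1$ and satisfies $0\le P\le y_3^2$. Its partial derivatives are nonnegative and nondecreasing in both variables. Hence
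$$f_2=\tfrac1{\sqrt3}\,y_2(1-P)+2\big(1-\tfrac1{\sqrt3}\big)(y_3-P)$$
is nonnegative and DR-submodular. At the indicator of the marks, $f_1\ge1$ and $f_2\ge1-2\pi$.

Near sufficiently balanced points, $\zeta=0$ and $P=y_3^2$, so both functions depend only on $y$. Consider such a point in $\mathcal X$. If $y_2\ge1-\alpha_0$, then $f_1\le\alpha_0+2\pi$. Otherwise,
$$f_2\le\tfrac{1-\alpha_0}{\sqrt3}(1-y_3^2)+2\big(1-\tfrac1{\sqrt3}\big)y_3(1-y_3)=\alpha_0-\tfrac2{\sqrt3}\Big(y_3-\tfrac{\sqrt3-1}2\Big)^2\le\alpha_0.$$
Again $G=O(d^{-1/2})$. Apply Lemma 4 and let $\pi\to0$. ∎

## Appendix. Proofs of the auxiliary lemmas.

*Proof of Lemma 1.* (a) The function $\Psi(u,w)=F(ou+(\mathbf 1-o)w)$ is nonnegative and up-concave. With $m=\min_iu_i$, write $u=m\mathbf 1+(1-m)u'$ where $0\le u'\le\mathbf 1$. This gives $\Psi(u,w)\ge m\Psi(\mathbf 1,w)$. With $m'=\max_iw_i$, write $w=m'w'$ where $0\le w'\le\mathbf 1$. This gives $\Psi(\mathbf 1,w)\ge(1-m')\Psi(\mathbf 1,\mathbf 0)$.

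(b) Boundedness and concavity in each coordinate give the Lipschitz bound. The function is then differentiable almost everywhere, and each gradient is an up-super-gradient. Suppose $x_j\to x$ and up-super-gradients at $x_j$ converge to $g$. The defining inequality passes to the limit for points strictly above or below $x$, and by continuity for all comparable points. So the sets of up-super-gradients are nonempty, convex and locally bounded, with closed graph. Their least-norm selection is therefore Borel. ∎

*Proof of Lemma 4.* By Hoeffding's inequality for sampling without replacement [11], there is $c>0$ such that, for large $d$, any fixed point fails to be $\delta$-balanced with probability at most $e^{-3cd}$. Fix the algorithm's random bits and run it against the reference oracle. Its queries and output are then independent of the marks. By a union bound, all of them are balanced with probability at least $1-e^{-cd}$. In that event, the run against the true oracle is identical. ∎

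*Proof of Lemma 6.* Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$. For $L\ge1$, put $\zeta(z)=\chi(\ln(2\|z\|)/L)$ and $\zeta(0)=0$. Then $\|\nabla\zeta\|=O(1/(L\|z\|))$ and $\|\nabla^2\zeta\|=O(1/(L\|z\|^2))$. Since $R=O(\|z\|^2)$ and $\nabla R=O(\|z\|)$, the error is $O(1/L)$. Take $L$ large and $\delta=e^{-L}/2$. ∎

## References

[1] V. Aggarwal, D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.

[2] V. Aggarwal, Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.

[3] A. Bian, K. Y. Levy, A. Krause, J. M. Buhmann. Continuous DR-submodular maximization: Structure and algorithms. NeurIPS, 2017.

[4] N. Buchbinder, M. Feldman. Constrained submodular maximization via a nonsymmetric technique. *Math. Oper. Res.*, 2019.

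[5] N. Buchbinder, M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. STOC, 2024.

[6] S. Chen, Y. Gao, K. Lin, X. Sun, J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

[7] R. Chen, B. Lucier, Y. Singer, V. Syrgkanis. Robust optimization for non-convex objectives. NeurIPS, 2017.

[8] A. Ene, H. L. Nguyen. Constrained submodular maximization: Beyond 1/e. FOCS, 2016.

[9] U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.

[10] M. Feldman, J. Naor, R. Schwartz. A unified continuous greedy algorithm for submodular maximization. FOCS, 2011.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[12] D. Lee, N. Ho-Nguyen, D. Lee. Non-smooth, Hölder-smooth, and robust submodular maximization. arXiv:2210.06061.

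[13] Lu, Jadav, Pedramfar, Singh, Aggarwal. Upper linearizability of online non-monotone DR-submodular maximization over down-closed convex sets. 2026.

[14] R. Niazadeh, T. Roughgarden, J. R. Wang. Optimal algorithms for continuous non-monotone submodular and DR-submodular maximization. *J. Mach. Learn. Res.*, 2020.

[15] S. Oveis Gharan, J. Vondrák. Submodular maximization by simulated annealing. SODA, 2011.

[16] M. Pedramfar, V. Aggarwal. From linear to linearizable optimization: A novel framework with applications to stationary and non-stationary DR-submodular optimization. NeurIPS, 2024.

[17] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

[18] B. Wilder. Equilibrium computation and robust optimization in zero sum games with submodular structure. AAAI, 2018.

[19] Q. Zhang, Z. Deng, Z. Chen, H. Hu, Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. ICML, 2022.

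[20] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
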